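\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rs}{\rho^{*}}

\title{Fisher-Rao Gradient Dominance:\\ A Short Proof and the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flows in the Fisher-Rao metric can approach a target density at a rate that is
the same for all targets. Carrillo, Chen, Huang, Huang and Wei showed that an
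$f$-divergence satisfies the gradient dominance inequality in this metric exactly when $f$
satisfies an inequality in two real variables. Their proof of sufficiency passes through
truncation, discretization, linear programming and a case analysis of three-point
distributions. We replace all of these steps by one application of the Cauchy-Schwarz
inequality and one integration. The argument loses nothing in the constant, so it also
gives the optimal gradient dominance constant and shows that it is the same for every
target. We add a short proof of the same authors' dual gradient dominance inequality for
general $f$.
\end{abstract}

\tableofcontents

\section{Introduction}
Many methods for sampling a probability density $\rs$ on $\R^d$ are built from an evolution
of densities that has $\rs$ as its equilibrium. Birth-death samplers \cite{LLN,LSW} and
certain ensemble methods \cite{LWZ} are of this kind, and the underlying evolutions are
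gradient flows of a divergence in the Fisher-Rao metric. A functional inequality that bounds
the divergence by its dissipation then gives a convergence rate, as the log-Sobolev
inequality does for Langevin dynamics.

Carrillo, Chen, Huang, Huang and Wei \cite{CCHHW} determined the $f$-divergences for which
such an inequality holds. The purpose of this paper is to give a much shorter proof of their
theorem. We recall the theorem and its proof in Section~\ref{sub:background}, and describe
our results in Section~\ref{sub:main}. Section~\ref{sub:related} records the earlier work on
which we draw.

\subsection{Fisher-Rao gradient flows and gradient dominance}\label{sub:background}
Let $f$ be convex on $(0,+\infty)$ with $f(1)=0$. The $f$-divergence and its Fisher-Rao
gradient flow are
\begin{equation}\label{eq:flow}
D_f[\rho\Vert\rs]=\int\rs f\Bigl(\frac{\rho}{\rs}\Bigr)\dd\theta,
\qquad
\frac{\partial\rho_t}{\partial t}
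=-\rho_t\Bigl(f'\Bigl(\frac{\rho_t}{\rs}\Bigr)
-\E_{\rho_t}\Bigl[f'\Bigl(\frac{\rho_t}{\rs}\Bigr)\Bigr]\Bigr).
\end{equation}
Formally, the flow dissipates $D_f$ at a rate equal to the variance of $f'(\rho_t/\rs)$
under $\rho_t$. The \textbf{gradient dominance} (or Polyak-\L ojasiewicz) inequality is
therefore
\begin{equation}\label{eq:intro-GD}
\operatorname{Var}_{\rho}\Bigl[f'\Bigl(\frac{\rho}{\rs}\Bigr)\Bigr]
\geq\alpha D_f[\rho\Vert\rs].
\end{equation}
By \cite[Theorem 4.3]{CCHHW}, for $f\in C^2$ it holds with some $\alpha>0$ independent of
$\rho$ and $\rs$ if and only if, for some possibly different $\alpha>0$,
\begin{equation}\label{eq:intro-2pt}
\bigl(f'(y)-f'(x)\bigr)^2\geq
\alpha\Bigl(\frac1x-\frac1y\Bigr)\Bigl(\frac{f(x)}{1-x}+\frac{f(y)}{y-1}\Bigr)
\qquad\text{for all }0<x<1<y.
\end{equation}

Inequality \eqref{eq:intro-2pt} is what \eqref{eq:intro-GD} says when $\rho/\rs$ takes only
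the values $x$ and $y$, so the substance of the theorem is sufficiency. In \cite{CCHHW} the
densities are first restricted to bounded sets on which they have equal mass, and then
discretized. A linear program reduces the discrete inequality to three points. Two of three
points may lie on the same side of $1$, where \eqref{eq:intro-2pt} gives no information, and
two further lemmas, each proved by cases, deal with such pairs. The resulting constant is
below $\alpha/12$ and depends on the behavior of $f''$ near $1$.

\subsection{Main results}\label{sub:main}
Our first result is this characterization with no loss in the constant. The precise version
is Theorem~\ref{thm:main}.

\begin{theorem}[informal]
For every convex $f\in C^1(0,+\infty)$ with $f(1)=0$ and every $\alpha>0$, inequality
\eqref{eq:intro-GD} holds for all $\rho,\rs$ if and only if \eqref{eq:intro-2pt} holds with
the same $\alpha$. The optimal constant in \eqref{eq:intro-GD} is the same for every target.
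\end{theorem}

The proof never compares two points on the same side of $1$. We treat the mean inside the
variance as a fixed number. Cauchy-Schwarz then turns \eqref{eq:intro-2pt} into an
inequality in which each term depends on $x$ alone or on $y$ alone. We integrate $x$ against
the deficit $(\rs-\rho)_+$ and $y$ against the excess $(\rho-\rs)_+$. Since deficit and
excess have equal mass, the outcome is \eqref{eq:intro-GD}.

Our second result concerns divergences for which \eqref{eq:intro-2pt} may fail, such as the
Kullback-Leibler (KL) divergence. For these, \cite[Theorem 5.2]{CCHHW} provides a dual
inequality. We reprove it in Theorem~\ref{thm:dual}, with a closed formula for the constant.

\begin{theorem}[informal]
Let $f\in C^2(0,+\infty)$ be convex with $f(1)=f'(1)=0$ and $f''(1)>0$. Along
\eqref{eq:flow}, the dissipation of the reverse $\chi^2$ divergence is at least
$D_f[\rho_t\Vert\rs]$ and at least $\beta_f\,\chi^2[\rs\Vert\rho_t]$, where
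$\beta_f=\inf_{x\neq1}\frac{f(x)+f'(x)}{x-1}>0$.
\end{theorem}

These are the two theorems of \cite{CCHHW} that rest on its appendices, and our proofs
invoke none of its lemmas. Its results on geodesic convexity and on conjugate power
divergences are direct computations, which we do not revisit. As in that paper, the
statements proved are functional inequalities; well-posedness of \eqref{eq:flow} is not
addressed.

\subsection{Related works}\label{sub:related}
\subsubsection{Functional inequalities in the Fisher-Rao geometry}
The criterion \eqref{eq:intro-2pt} and the dual inequality are due to \cite{CCHHW}, and we
know of no other proof of either for general $f$. Mielke and Zhu \cite[Theorem 4.1]{MZ}
treat the power family $f''(x)=x^{r-2}$. They show that \eqref{eq:intro-GD} holds exactly for
$r\leq1/2$ and give explicit constants. For the KL divergence, convergence under a lower
bound on $\rho_0/\rs$ is proved in \cite{LLN,LSW}. Our proof of necessity follows the idea
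of \cite{CCHHW}, which is to smooth a two-valued density ratio.

\subsubsection{Reduction to two-point distributions}
A law on the real line with finite mean is a mixture of laws with the same mean supported on
at most two points. Pairing deficit and excess independently, as we do, is the classical
construction of such a mixture, familiar from the Skorokhod embedding
\cite[Chapter 14]{Kallenberg}. Pinelis \cite{Pinelis} studies these decompositions in depth.
In information theory, Harremo\"es and Vajda \cite{HV} proved that the joint range of two
$f$-divergences is the convex hull of its two-point part, and Kontorovich
\cite{Kontorovich} recently used a nested matching of deficit and excess to obtain a
two-point criterion for a different inequality. The pairing is thus not new. Our
contribution is to observe that it applies to the nonlocal left side of
\eqref{eq:intro-GD} once the mean is held fixed. We carry out the integration directly and
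need none of the results just cited.

\subsection{Organization of this paper}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:GD} proves the
characterization of gradient dominance and draws its consequences. Section~\ref{sec:dual}
treats the dual inequality, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:cov} checks a standard covariance identity, needed only in
Section~\ref{sec:dual}, when the integrals may be infinite.

\section{Dissipation of $f$-divergences}\label{sec:setting}
Throughout, $f\in C^1(0,+\infty)$ is convex with $f(1)=0$. A \emph{density} is a positive
measurable function on $\R^d$ with integral one. For densities $\rho$ and $\rs$ we write
$u=\rho/\rs$, and we call the pair \emph{admissible} if
$\int\rho\,|f'(u)|\,\dd\theta<\infty$. For an admissible pair, set
\begin{equation}\label{eq:G}
c=\int\rho f'(u)\,\dd\theta,
\qquad
\G_f(\rho,\rs)=\int\rho\,\bigl(f'(u)-c\bigr)^2\dd\theta\in[0,+\infty].
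\end{equation}
Thus $\G_f$ is the left side of \eqref{eq:intro-GD}.

Subtracting $f'(1)(x-1)$ from $f(x)$ does not change $D_f$, the function $f'(u)-c$, or
either side of \eqref{eq:intro-2pt}. We therefore assume from now on that
\begin{equation}\label{eq:norm}
f(1)=f'(1)=0,\qquad\text{so that}\quad f\geq0.
\end{equation}
In particular $D_f[\rho\Vert\rs]$ is defined in $[0,+\infty]$.

\section{Functional Inequality: Gradient Dominance}\label{sec:GD}
We first state the two conditions of \cite{CCHHW}, keeping track of the constant
$\alpha>0$.

\begin{condition}[Gradient dominance with constant $\alpha$]\label{cond:GD}
Every admissible pair of smooth densities satisfies
\begin{equation}\label{eq:GD}
\G_f(\rho,\rs)\geq\alpha D_f[\rho\Vert\rs].
\end{equation}
\end{condition}

\begin{condition}[Two-point inequality with constant $\alpha$]\label{cond:2pt}
For all $0<x<1<y$,
\begin{equation}\label{eq:2pt}
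\bigl(f'(y)-f'(x)\bigr)^2\geq
\alpha\Bigl(\frac1x-\frac1y\Bigr)\Bigl(\frac{f(x)}{1-x}+\frac{f(y)}{y-1}\Bigr).
\end{equation}
\end{condition}

\subsection{Equivalence of the two conditions}

\begin{theorem}\label{thm:main}
For each $\alpha>0$, Conditions~\ref{cond:GD} and~\ref{cond:2pt} are equivalent. More
precisely:
\begin{enumerate}
\item[(a)] Condition~\ref{cond:2pt} implies \eqref{eq:GD} for every admissible pair, smooth
or not.
\item[(b)] If \eqref{eq:GD} holds for one smooth density $\rs$ and all smooth densities
$\rho$ such that $u$ and $1/u$ are bounded, then Condition~\ref{cond:2pt} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a) Sufficiency.}
Fix an admissible pair and let $c$ be as in \eqref{eq:G}. For $0<x<1<y$, apply
Cauchy-Schwarz to $f'(y)-f'(x)=(c-f'(x))+(f'(y)-c)$:
\[
\bigl(f'(y)-f'(x)\bigr)^2\leq
\Bigl(\frac{1-x}{x}+\frac{y-1}{y}\Bigr)
\Bigl(\frac{x\,(f'(x)-c)^2}{1-x}+\frac{y\,(f'(y)-c)^2}{y-1}\Bigr).
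\]
The first factor on the right is $\frac1x-\frac1y$. Hence \eqref{eq:2pt} gives
\begin{equation}\label{eq:separated}
\frac{x\,(f'(x)-c)^2}{1-x}+\frac{y\,(f'(y)-c)^2}{y-1}
\geq\alpha\Bigl(\frac{f(x)}{1-x}+\frac{f(y)}{y-1}\Bigr).
\end{equation}

Let $A=\{u<1\}$ and $B=\{u>1\}$. Since $\rho$ and $\rs$ have the same mass,
\[
m:=\int_A\rs(1-u)\,\dd\theta=\int_B\rs(u-1)\,\dd\theta\in[0,1].
\]
If $m=0$, then $u=1$ almost everywhere and both sides of \eqref{eq:GD} vanish. Otherwise put
$x=u(\theta)$ and $y=u(\theta')$ in \eqref{eq:separated}, multiply by
$\rs(\theta)(1-x)\,\rs(\theta')(y-1)$, and integrate over $(\theta,\theta')\in A\times B$.
Each of the four terms is a nonnegative function of $\theta$ times a nonnegative function of
$\theta'$, and one of the two factors has integral $m$. Using $\rs u=\rho$, we obtain
\[
m\int_{A\cup B}\rho\,\bigl(f'(u)-c\bigr)^2\dd\theta
\geq\alpha\,m\int_{A\cup B}\rs f(u)\,\dd\theta .
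\]
The integral on the left is at most $\G_f(\rho,\rs)$. The one on the right equals
$D_f[\rho\Vert\rs]$, because $f(1)=0$. Dividing by $m$ proves \eqref{eq:GD}.

\medskip\noindent
\textbf{(b) Necessity.}
Fix $0<x<1<y$ and let $p=\frac{y-1}{y-x}$ and $q=\frac{1-x}{y-x}$, so that $p+q=px+qy=1$.
Choose $s\in\R$ such that the half-space $\{\theta_1<s\}$ has $\rs$-mass $p$, and define the
smooth densities
\begin{equation}\label{eq:test}
\rho_n=\frac{\rs w_n}{Z_n},\qquad
w_n(\theta)=x+\frac{y-x}{1+e^{-n(\theta_1-s)}},\qquad
Z_n=\int\rs w_n\,\dd\theta .
\end{equation}
Both $w_n$ and $Z_n$ lie in $[x,y]$, and $Z_n\to px+qy=1$. Thus $\rho_n/\rs$ stays in the
compact interval $[x/y,y/x]$, and it tends to $x$ on $\{\theta_1<s\}$ and to $y$ on
$\{\theta_1>s\}$. By bounded convergence, $D_f[\rho_n\Vert\rs]$ tends to $pf(x)+qf(y)$, and
$\G_f(\rho_n,\rs)$ tends to the variance of a variable equal to $f'(x)$ with probability
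$px$ and to $f'(y)$ with probability $qy$. The limit of \eqref{eq:GD} is therefore
\[
pq\,xy\,\bigl(f'(y)-f'(x)\bigr)^2\geq\alpha\bigl(pf(x)+qf(y)\bigr).
\]
Dividing by $pq\,xy$ gives \eqref{eq:2pt}.
\end{proof}

\begin{remark}
The reason two points suffice is that $\G_f=\min_{a\in\R}\int\rs u\,(f'(u)-a)^2\dd\theta$.
As a minimum of linear functionals, $\G_f$ is concave in the law of $u$ under $\rs$, while
$D_f$ is linear in that law. So \eqref{eq:GD} passes to mixtures. In \cite{CCHHW} the mean
$c$ is instead imposed as an additional constraint in a linear program, and that constraint
produces the third point.
\end{remark}

\subsection{The optimal constant and examples}
Parts (a) and (b) together identify the best constant.

\begin{corollary}\label{cor:optimal}
Let $f\not\equiv0$ and let $\rs$ be any smooth density, in any dimension. The largest
$\alpha\geq0$ for which \eqref{eq:GD} holds for all smooth $\rho$ with $(\rho,\rs)$
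admissible is
\begin{equation}\label{eq:optimal}
\alpha_f^{\star}=\inf_{0<x<1<y}
\frac{\bigl(f'(y)-f'(x)\bigr)^2}
{\bigl(\frac1x-\frac1y\bigr)\bigl(\frac{f(x)}{1-x}+\frac{f(y)}{y-1}\bigr)},
\end{equation}
where pairs with zero denominator are omitted.
\end{corollary}

For example, take the Hellinger generator $f(x)=2(\sqrt x-1)^2$. The quotient in
\eqref{eq:optimal} equals $1+\frac{1+\sqrt{xy}}{\sqrt x+\sqrt y}$, so $\alpha_f^\star=1$.
This agrees with the constant of \cite[Theorem 4.1]{MZ} for $r=1/2$. The next two remarks
recover the other statements of \cite{CCHHW} on gradient dominance.

\begin{remark}[KL divergence]
Let $f(x)=x\log x-x+1$ and fix $y>1$. The quotient in \eqref{eq:optimal} is at most
$x\log^2(y/x)/f(x)$, which tends to $0$ as $x\to0$. So gradient dominance fails for every
target. Along \eqref{eq:test}, the ratio $\G_f/D_f$ tends to this quotient and $D_f$ tends
to $px\log x+qy\log y<\log y$. Taking $y$ close to $1$ shows that the failure occurs in
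every KL neighborhood of $\rs$, which is \cite[Theorem 4.1]{CCHHW}.
\end{remark}

\begin{remark}[A sufficient condition]
Suppose that $f\in C^2$ and $x^2f''(x)\geq\alpha_s>0$ on $(0,1]$. We check \eqref{eq:2pt} as
in \cite[Proposition 4.7]{CCHHW}. Integration gives $-f'(x)\geq\alpha_s(\frac1x-1)$ for
$x<1$. Since $f''(1)>0$ and $f'$ is nondecreasing, there is $\kappa\in(0,\alpha_s]$ with
$f'(y)\geq\kappa(1-\frac1y)$ for $y>1$. Hence $f'(y)-f'(x)\geq\kappa(\frac1x-\frac1y)$.
Convexity gives $f'(y)-f'(x)\geq\frac{f(x)}{1-x}+\frac{f(y)}{y-1}$. The product of these two
bounds is \eqref{eq:2pt} with $\alpha=\kappa$.
\end{remark}

\section{Functional Inequality: Dual Gradient Dominance}\label{sec:dual}
The reverse $\chi^2$ divergence and its formal dissipation along \eqref{eq:flow} are
\[
\chi^2[\rs\Vert\rho]=\int\rs\,\frac{(u-1)^2}{u}\,\dd\theta=\int\frac{\rs}{u}\,\dd\theta-1,
\qquad
\I_f(\rho,\rs)=\int\rho\,\bigl(f'(u)-c\bigr)\Bigl(1-\frac1{u^2}\Bigr)\dd\theta .
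\]
With this divergence as the dual, the condition introduced in \cite{CCHHW} reads as follows.

\begin{condition}[Dual gradient dominance with constant $\alpha$]\label{cond:dual}
Every admissible pair satisfies
$\I_f(\rho,\rs)\geq\alpha\bigl(D_f[\rho\Vert\rs]+\chi^2[\rs\Vert\rho]\bigr)$.
\end{condition}

\begin{theorem}\label{thm:dual}
Let $f\in C^2(0,+\infty)$ be convex, normalized by \eqref{eq:norm}, with $f''(1)>0$. Then
\[
\beta_f:=\inf_{x>0,\ x\neq1}\frac{f(x)+f'(x)}{x-1}>0,
\]
and every admissible pair satisfies
\begin{equation}\label{eq:dual}
\I_f(\rho,\rs)\geq D_f[\rho\Vert\rs]
\qquad\text{and}\qquad
\I_f(\rho,\rs)\geq\beta_f\,\chi^2[\rs\Vert\rho].
\end{equation}
In particular, Condition~\ref{cond:dual} holds with $\alpha=\min\{1,\beta_f\}/2$.
\end{theorem}

\begin{remark}
For the KL divergence the quotient defining $\beta_f$ is $\frac{(x+1)\log x}{x-1}-1$. The
inequality between the logarithmic and arithmetic means, which is sharp as $x\to1$, gives
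$\beta_f=1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Write $u=u(\theta)$ and $v=u(\theta')$. We start from the usual expression of a covariance
as a double integral. Appendix~\ref{app:cov} verifies that it needs no integrability beyond
admissibility.

\begin{lemma}\label{lem:cov}
For every admissible pair, $\I_f(\rho,\rs)$ is well defined in $[0,+\infty]$, and
\[
\I_f(\rho,\rs)=\frac12\iint\rho(\theta)\rho(\theta')\bigl(f'(u)-f'(v)\bigr)
\Bigl(\frac1{v^2}-\frac1{u^2}\Bigr)\dd\theta\,\dd\theta'.
\]
\end{lemma}

We have $uv\,(v^{-2}-u^{-2})=(u-v)(u^{-1}+v^{-1})$, and $(f'(u)-f'(v))(u-v)$ is nonnegative
and symmetric. The lemma therefore becomes
\begin{equation}\label{eq:I}
\I_f(\rho,\rs)=\int\frac{\rs(\theta')}{v}
\Bigl[\int\rs(\theta)\bigl(f'(u)-f'(v)\bigr)(u-v)\,\dd\theta\Bigr]\dd\theta'.
\end{equation}
By convexity, $h(x):=(x-1)f'(x)-f(x)\geq0$, and
\begin{equation}\label{eq:bregman}
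\bigl(f'(u)-f'(v)\bigr)(u-v)\geq f(u)-f(v)-f'(v)(u-v).
\end{equation}
Since $\int\rs u\,\dd\theta=1$, the bracket in \eqref{eq:I} is at least
$D_f[\rho\Vert\rs]+h(v)$. Also $\int\rs(\theta')v^{-1}\dd\theta'=1+\chi^2[\rs\Vert\rho]\geq1$.
Hence
\begin{equation}\label{eq:master}
\I_f(\rho,\rs)\geq\int\rs\Bigl(f(u)+\frac{h(u)}{u}\Bigr)\dd\theta
=\int\rs\,\frac{(u-1)\bigl(f(u)+f'(u)\bigr)}{u}\,\dd\theta .
\end{equation}
The first form of this integral gives the first inequality in \eqref{eq:dual}, and the
second form gives the second.

It remains to see that $\beta_f>0$. The quotient defining it equals
$\frac{xf(x)+h(x)}{(x-1)^2}$ and tends to $f''(1)>0$ as $x\to1$. For $x>1$ it is at least
$f(x)/(x-1)$, which is positive and nondecreasing. For $x<1$ it is at least
$h(x)=\int_x^1(1-t)f''(t)\,\dd t$, which is positive and nonincreasing. So it is bounded
away from zero.
\end{proof}

\begin{remark}
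Inequality \eqref{eq:bregman} is also used in \cite[Appendix B]{CCHHW}, at the single point
$v=(1+\chi^2[\rs\Vert\rho])^{-1/2}$. That choice requires a second local estimate, proved in
three cases, when $\chi^2$ is small. Averaging over $v$ yields both bounds from the one
inequality \eqref{eq:master}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Gradient dominance of an $f$-divergence in the Fisher-Rao geometry follows from its
two-point case by Cauchy-Schwarz and an integration over deficit and excess. This proves the
characterization of \cite{CCHHW} for $C^1$ generators and measurable densities, and it
reduces the optimal constant to the minimization \eqref{eq:optimal} in two variables. The
dual inequality follows from one convexity bound inside a double integral. We do not claim
that $\beta_f$ is optimal, and determining the best constant in the dual inequality is a
natural next question.

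\appendix
\section{Lemma for the Proof of Theorem~\ref{thm:dual}}\label{app:cov}
\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The function $g_n(x)=\max\{1-x^{-2},-n\}$ is bounded and nondecreasing. Since $f'(u)$ is
$\rho$-integrable, expanding the product gives
\[
\int\rho\,\bigl(f'(u)-c\bigr)g_n(u)\,\dd\theta
=\frac12\iint\rho(\theta)\rho(\theta')\bigl(f'(u)-f'(v)\bigr)
\bigl(g_n(u)-g_n(v)\bigr)\dd\theta\,\dd\theta'.
\]
On the right, the two differences have the same sign and $|g_n(u)-g_n(v)|$ increases to
$|v^{-2}-u^{-2}|$. For the left side, note that $c$ is an average of values of $f'$, so
there is $a>0$ with $f'(a)\leq c$. For $n\geq a^{-2}$, the functions $g_{n+1}(u)\leq g_n(u)$
differ only where $u<a$, and there $f'(u)-c\leq0$. From that index on, the integrands on
both sides are thus integrable and nondecreasing in $n$. Monotone convergence gives the
lemma.
\end{proof}

\begin{thebibliography}{9}

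\bibitem{CCHHW}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei,
\emph{Fisher-Rao gradient flow: geodesic convexity and functional inequalities},
arXiv:2407.15693, 2024. Statement numbers refer to the revised arXiv version.

\bibitem{HV}
P.~Harremo\"es and I.~Vajda,
\emph{On pairs of $f$-divergences and their joint range},
IEEE Trans. Inform. Theory, 57 (2011), pp.~3230--3235.

\bibitem{Kallenberg}
O.~Kallenberg,
\emph{Foundations of Modern Probability}, 2nd ed., Springer, New York, 2002.

\bibitem{Kontorovich}
A.~Kontorovich,
\emph{A local-to-global principle for $f$-divergence homogenization},
arXiv:2610.31164, 2026.

\bibitem{LWZ}
M.~Lindsey, J.~Weare, and A.~Zhang,
\emph{Ensemble Markov chain Monte Carlo with teleporting walkers},
SIAM/ASA J. Uncertain. Quantif., 10 (2022), pp.~860--885.

\bibitem{LLN}
Y.~Lu, J.~Lu, and J.~Nolen,
\emph{Accelerating Langevin sampling with birth-death},
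arXiv:1905.09863, 2019.

\bibitem{LSW}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang,
\emph{Birth-death dynamics for sampling: global convergence, approximations and their
asymptotics}, Nonlinearity, 36 (2023), pp.~5731--5772.

\bibitem{MZ}
A.~Mielke and J.-J. Zhu,
\emph{Hellinger-Kantorovich gradient flows: global exponential decay of entropy
functionals}, arXiv:2501.17049, 2025.

\bibitem{Pinelis}
I.~Pinelis,
\emph{Optimal two-value zero-mean disintegration of zero-mean random variables},
Electron. J. Probab., 14 (2009), pp.~663--727.

\end{thebibliography}
\end{document}
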